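# Global Linear Independence in Strongly Sub-feasible Methods: A Splitting Theorem and a Classification of Convex Feasible Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strongly sub-feasible SQP algorithm of Jian, Guo, Tang and Bai may be started anywhere. Its analysis assumes that, at every point of $R^n$, the gradients of the vanishing constraints and of the most violated constraints are jointly linearly independent. We ask which problems have this property. For convex constraints with a nonempty bounded feasible set, the property is shown to be rigid. After a linear change of variables the constraints separate into independent blocks, and the feasible set of each block is homeomorphic, face by face, to a spherical lune. Every product of lunes occurs. Consequently there are at most $2n$ constraints, and irredundant linear constraints have the property exactly when they define a product of simplices. Finally, a strictly convex quadratic program shows that the algorithm can converge to an infeasible point when the assumption is removed.

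## 1. Introduction

This paper concerns the constraints of the problem

$$\text{(NCP)}\qquad \min\ f_0(x)\quad\text{s.t.}\quad f_j(x)\le 0,\quad j\in I=\{1,\dots,m\},$$

in which all functions are continuously differentiable on $R^n$. Write $X$ for the feasible set, $g_j=\nabla f_j$, and $\varphi=\max\{0,f_1,\dots,f_m\}$. Put

$$I^0(x)=\{j\in I: f_j(x)=0\},\qquad M(x)=\{j\in I: f_j(x)=\varphi(x)>0\},\qquad I(x)=I^0(x)\cup M(x).$$

Phase I–phase II methods [2] need no feasible starting point. Strongly sub-feasible methods [3] also keep each constraint satisfied once it has been satisfied. Jian, Guo, Tang and Bai [1] gave a superlinearly convergent sequential quadratic programming (SQP) algorithm of this kind. To control its linear systems from an arbitrary starting point, they impose the following condition [1, Assumption 2.2], which we call *global linear independence*:

$$\text{(GLI)}\qquad \text{the vectors } g_j(x),\ j\in I(x),\ \text{are linearly independent at every } x\in R^n .$$

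On $X$, this is the usual linear independence constraint qualification (LICQ). LICQ is generic [4, 5] and puts no bound on $m$, so (GLI) looks like a mild extension of it. We ask which feasible sets (GLI) actually permits, and we know of no earlier treatment of this question.

The closest work in optimization appears to be that of Jiang, He, Hong and Zhang [6]. Building on [5], they show that LICQ at every parameter of a lower-level problem forces the stratification of its feasible set to be constant. That result compares the members of a family and does not restrict which stratification occurs. In geometry, product decompositions are known to follow from metric hypotheses, namely non-obtuse dihedral angles [7, 10] or nonnegative curvature [8, 9]. In particular, products of simplices and lunes appear in Wiemeler's work on torus manifolds [9]. Condition (GLI) involves no metric, and we derive the decomposition from Alexander duality applied to recession cones.

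For nonconstant convex constraints with $X$ nonempty and bounded, our results are these:

- (GLI) forces the constraints to separate, after a linear change of variables, into blocks with no variable in common (Theorem 3.1);
- the possible face structures of $X$ are exactly the products of spherical lunes (Theorem 4.2);
- $m\le 2n$ always, and $m\le n+1$ if one constraint is strictly convex or the gradients are in general position at one point (Corollary 4.1);
- in the global convergence theorem of [1], (GLI) cannot be replaced by convexity, LICQ on $X$ and independence at every iterate (Theorem 5.1).

Section 2 draws the consequences of (GLI) that do not need convexity. Sections 3 and 4 prove the splitting theorem and the classification. Section 5 contains examples, and Section 6 concludes.

## 2. Description of the assumption

For $j\in I$ let $C_j=\{f_j\le0\}$, $W_j=\{f_j\ge0\}$ and $F_j=X\cap W_j$. For $S\subseteq I$ let

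$$X_S=\bigcap_{j\in S}C_j,\qquad F_S=X\cap\bigcap_{j\in S}W_j,\qquad F^S=\bigcup_{j\in S}F_j .$$

The sets $F_S$ are the *faces* of $X$. We write $\mathbb S^d$ for the $d$-sphere and $\simeq$ for weak homotopy equivalence. This relation preserves nonemptiness, homotopy groups, and singular homology and cohomology.

**Assumption 2.1.** The $f_j$ are continuously differentiable and (GLI) holds.

**Assumption 2.2.** The set $X$ is nonempty and every set $\{\varphi\le c\}$ is bounded.

By Assumption 2.1 and the inverse function theorem, each $p\in R^n$ has a neighborhood $U$ with a chart $y$ onto an open cube centered at $y(p)=0$, whose coordinates include

$$y_j=f_j-f_j(p),\qquad j\in I(p).$$

We take $U$ so small that every $f_j$ with $f_j(p)\neq0$ keeps its strict sign on $U$. If $p\notin X$, we also arrange that $\varphi=\max_{j\in M(p)}f_j$ on $U$. Fix a continuous $\chi_p:R^n\to[0,1]$ that has compact support in $U$ and equals $1$ near $p$.

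For $J\subseteq I(p)$, the *$J$-push at $p$* is the homotopy

$$y_j\mapsto y_j-t\delta\chi_p\quad(j\in J),\qquad 0\le t\le1. \tag{1}$$

It leaves the other coordinates unchanged and is the identity outside $U$. The constant $\delta>0$ is chosen so that no point leaves the cube.

A homotopy $\Phi_t:R^n\to R^n$ with $\Phi_0=\mathrm{id}$ is called *admissible* if each $\Phi_t$ fixes $X$ pointwise, maps every $W_j$ into itself, and does not increase $\varphi$. Composites of admissible homotopies are admissible. The next lemma follows the pattern of the deformation lemmas of Morse theory [5]. Its additional feature is that all the sets $W_j$ are preserved.

**Lemma 2.1.** *Under Assumptions 2.1 and 2.2, for every $c\ge0$ there is an admissible homotopy with $\Phi_1(\{\varphi\le c\})\subseteq X$.*

*Proof.* **Step A: small $c$.** For $p\in X$, consider the homotopy

$$y_j\mapsto y_j-t\chi_p\max\{y_j,0\},\qquad j\in I(p).$$

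It is admissible, and at $t=1$ it maps the interior $O_p$ of $\{\chi_p=1\}$ into $X$. Cover the compact set $X$ by $O_{p_1},\dots,O_{p_N}$ and compose the corresponding homotopies.

Let $x\in X\cap O_{p_i}$. The first $i-1$ time-one maps are continuous and fix $x$, so their composite sends a neighborhood of $x$ into $O_{p_i}$. The $i$th map then sends it into $X$, where it stays. Hence the composite maps a neighborhood of $X$ into $X$. By Assumption 2.2, this neighborhood contains $\{\varphi\le c\}$ for some $c>0$.

**Step B: all $c$.** Let $c^*>0$ be the supremum of the values for which the lemma holds, and suppose that $c^*<\infty$. For $p\notin X$, the $M(p)$-push preserves the sign of every $f_j$ and lowers $\varphi$ by $t\delta\chi_p$. It is therefore admissible.

Cover the compact set $\{\varphi=c^*\}$ by finitely many sets $\{\chi_p>0\}$ with $\varphi(p)=c^*$, and let $\Psi$ be the composite of their pushes. Each point of this level is moved by some push, and the first push that moves it lowers $\varphi$. Thus $\varphi\circ\Psi_1<c^*$ on $\{\varphi\le c^*\}$. By compactness, for some $\epsilon\in(0,c^*)$,

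$$\Psi_1(\{\varphi\le c^*+\epsilon\})\subseteq\{\varphi\le c^*-\epsilon\}.$$

Composing with the homotopy for $c^*-\epsilon$ contradicts the definition of $c^*$. ∎

**Lemma 2.2.** *Under Assumptions 2.1 and 2.2, let $S\subseteq I$ and $T=I\setminus S$. Then the inclusion $F^S\setminus F^T\to F^S$ is a homotopy equivalence.*

*Proof.* Cover the compact set $F^S\cap F^T$ by finitely many sets $\{\chi_p>0\}$ with $p\in F^S\cap F^T$, and compose the $(T\cap I(p))$-pushes. Each push maps $F^S$ into itself, and any point of $F^S$ that it moves lands outside $F^T$. So the composite preserves both $F^S$ and $F^S\setminus F^T$. At $t=1$ it maps the former into the latter. ∎

**Theorem 2.1.** *Let Assumption 2.1 hold.*

*(i) If $X_S$ is bounded for some $S\subseteq I$, then $X=X_S$.*

*(ii) Let Assumption 2.2 hold as well, and let $W$ be an intersection or a union of some of the $W_j$. Then $W\cap X\simeq W$. In particular, at each $x\in R^n$ at most $n$ of the numbers $f_j(x)$, $j\in I$, are nonnegative.*

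*Proof.* (i) Otherwise $\varphi$ attains a positive maximum over $X_S$ at some $p$. Increase the coordinates $y_j$, $j\in M(p)$, slightly and keep the others fixed. No constraint changes sign, so the new point lies in $X_S$. But $\varphi$ has increased, a contradiction.

(ii) By Lemma 2.1, every compact subset of $W$ can be deformed within $W$ into $W\cap X$ while $W\cap X$ stays fixed. Hence the inclusion is a weak homotopy equivalence. If $f_j(x)\ge0$ for all $j\in S$, it follows that $F_S\ne\emptyset$. Independence at a point of $F_S$ then gives $|S|\le n$. ∎

## 3. Splitting of the constraints

We now add convexity.

**Assumption 3.1.** The $f_j$, $j\in I$, are convex, continuously differentiable and nonconstant, and $X$ is nonempty and bounded.

This implies Assumption 2.2 [12, Corollary 8.7.1]. It also implies $C_j\neq R^n$, because a convex function bounded above on $R^n$ is constant. Let $R_j$ be the recession cone of $C_j$, and put

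$$R_S=\bigcap_{j\in S}R_j,\qquad \Omega_S=R^n\setminus\bigcup_{j\in S}R_j .$$

Then $R_\emptyset=R^n$ and $R_I=\{0\}$. We call $S$ *balanced* if $R_S$ is a linear subspace. We call the constraint system *irreducible* if $\emptyset$ and $I$ are its only balanced sets.

Under (GLI), a push at a feasible point produces a point where all $f_j<0$. We take that point as the origin. In particular, $X$ is a convex body and $\partial X=F^I$ is homeomorphic to $\mathbb S^{n-1}$.

The first lemma reads the topology of the faces from the recession cones.

**Lemma 3.1.** *Under Assumptions 2.1 and 3.1, let $S\subseteq I$ be nonempty. Then*

*(i) $F_S\simeq\Omega_S$;*

*(ii) if $S$ is balanced, then $F^S\simeq\mathbb S^{d-1}$, where $d=n-\dim R_S\ge1$;*

*(iii) if $S$ is not balanced, then $F^S$ is weakly contractible.*

*Proof.* Let $\mu_j$ be the Minkowski gauge of $C_j$. It is continuous and positively homogeneous, with

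$$W_j=\{\mu_j\ge1\},\qquad R_j=\{\mu_j=0\}.$$

For $\mu=\min_{j\in S}\mu_j$ and for $\mu=\max_{j\in S}\mu_j$, the set $\{\mu\ge1\}$ is a radial deformation retract of $\{\mu>0\}$. Theorem 2.1(ii) therefore gives

$$F_S\simeq\Omega_S,\qquad F^S\simeq R^n\setminus R_S .$$

This proves (i) and (ii).

For (iii), choose $u\in R_S$ with $-u\notin R_S$. If $(1-t)x-tu\in R_S$ for some $t\in[0,1)$, then $x\in R_S$. Hence $R^n\setminus R_S$ is star-shaped about $-u$. ∎

We use Alexander duality in the following form [13, Corollary 3.45]. If $K$ is a nonempty, proper, compact and locally contractible subset of $\mathbb S^{n-1}$, then for all $i$,

$$\tilde H_i(\mathbb S^{n-1}\setminus K;\mathbb Z)\cong\tilde H^{\,n-2-i}(K;\mathbb Z).$$

**Lemma 3.2.** *Under Assumptions 2.1 and 3.1, if $S$ is balanced, then so is $T=I\setminus S$, and $R^n=R_S\oplus R_T$.*

*Proof.* We may assume that $S$ and $T$ are nonempty. The set $F^T$ is compact, and it is nonempty by Lemma 3.1. In the chart at any of its points it is a cone with vertex at that point, so it is locally contractible. Its complement in the sphere $\partial X$ is $F^S\setminus F^T$, which is nonempty by Lemmas 2.2 and 3.1.

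Let $d=n-\dim R_S$. Duality and the same two lemmas give

$$\tilde H^{\,n-1-d}(F^T)\cong\tilde H_{d-1}(F^S\setminus F^T)\cong\tilde H_{d-1}(F^S)\cong\mathbb Z. \tag{2}$$

By Lemma 3.1(iii), $T$ is balanced. By Lemma 3.1(ii) and (2), $n-\dim R_T=n-d$. Thus $\dim R_S+\dim R_T=n$, while $R_S\cap R_T=R_I=\{0\}$. ∎

The splitting theorem follows.

**Theorem 3.1.** *Let Assumption 3.1 hold. Then (GLI) holds if and only if there are a partition $I=S_1\cup\dots\cup S_r$ and an invertible linear map*

$$x\mapsto(z_1,\dots,z_r)\in R^{n_1}\times\dots\times R^{n_r},\qquad n_i\ge1,$$

*such that, for each $i$,*

*(i) the functions $f_j$, $j\in S_i$, depend only on $z_i$;*

*(ii) on $R^{n_i}$ they form an irreducible system satisfying Assumption 3.1 and (GLI).*

*In these coordinates $X=X_1\times\dots\times X_r$, where $X_i\subset R^{n_i}$ is the feasible set of the $i$th block.*

*Proof.* Suppose that (GLI) holds. Balanced sets are closed under unions, since $R_{S\cup S'}=R_S\cap R_{S'}$. They are closed under complements by Lemma 3.2. So they form a Boolean algebra, whose atoms $S_1,\dots,S_r$ partition $I$.

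Let $L_i=R_{S_i}^\perp$ and $n_i=\dim L_i\ge1$. We have $\sum_{l\neq i}L_l=R_{I\setminus S_i}^\perp$, so Lemma 3.2 gives $R^n=L_i\oplus\sum_{l\ne i}L_l$ for each $i$. Hence

$$R^n=L_1\oplus\dots\oplus L_r .$$

Put $z_i=P_ix$, where the rows of $P_i$ form a basis of $L_i$. The resulting linear map is invertible.

The function $f_j$ is nonincreasing along every direction in $R_j$ [12, Theorems 8.6 and 8.7]. For $j\in S_i$ it is therefore constant along the subspace $R_{S_i}=\ker P_i$. This proves (i) and the product formula. It also gives Assumption 3.1 for each block.

A subset of $S_i$ is balanced for the block exactly when it is balanced for the whole system. Since $S_i$ is an atom, the block is irreducible. If $z_l=0$ for all $l\neq i$, then every constraint outside $S_i$ is negative, and $I(x)$ is the index set of the $i$th block at $z_i$. So the block satisfies (GLI).

Conversely, suppose that (i) and (ii) hold. For any $x$, the set $I(x)\cap S_i$ is contained in the index set of the $i$th block at $z_i$. Gradients from different blocks lie in independent subspaces, so (GLI) follows. ∎

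**Remark 3.1.** The product decomposition of $X$ uses only Assumptions 2.1 and 2.2 and the fact that the $C_j$ are proper convex sets. It cannot be avoided by rescaling the constraints, or by describing the same sets $C_j$ with other functions that satisfy Assumption 2.2.

**Remark 3.2.** Neither part of $I(x)$ is restrictive alone. For a simple polytope written as $a_j^Tx-1\le0$ and for $x\notin X$, the set $M(x)$ is the active set at the boundary point $x/(1+\varphi(x))$. Its gradients are therefore independent. For generic $a_j$, so are the gradients indexed by $I^0(x)$. The rigidity comes from requiring independence of the two families together.

## 4. Classification of the feasible sets

For $1\le m\le n+1$ define the *lune*

$$\Sigma^n_m=\{w\in R^{n+1}:\ \|w\|=1,\ w_1\ge0,\dots,w_m\ge0\}.$$

Its facets are the subsets $\{w_j=0\}$, $j\le m$. It is a ball for $m=1$, a lens for $m=2\le n$, and a simplex for $m=n+1$. We show that every irreducible block has this face structure.

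**Lemma 4.1.** *Let Assumption 3.1 hold and let the system be irreducible.*

*(i) For $S\ne I$, the set $\Omega_S$ is nonempty and weakly contractible.*

*(ii) If $m<n$, then $\Omega_I$ is nonempty and $(n-m-1)$-connected.*

*Proof.* The case $S=\emptyset$ is trivial, so let $\emptyset\ne S\subseteq I$. Let $N_j$ be the polar cone of $R_j$ and $A_j$ its relative interior. Then $u\notin R_j$ if and only if $a^Tu>0$ for some $a\in A_j$. The set $A=\prod_{j\in S}A_j$ is open and convex in the vector space $E=\prod_{j\in S}\operatorname{span}N_j$. Define

$$G=\{(a,u)\in A\times R^n:\ a_j^Tu>0\ \text{for all } j\in S\}.$$

The projection of $G$ to $R^n$ is $\Omega_S$. By Gordan's theorem, its projection to $A$ is $A\setminus Z$, where

$$Z=\Big\{a\in A:\ \sum_{j\in S}c_ja_j=0\ \text{for some } c\ge0,\ c\neq0\Big\}.$$

**Step A: the size of $Z$.** Take $a\in Z$ with a corresponding $c$, and let $T$ be the support of $c$. Let $u\in R_T$. The numbers $c_ja_j^Tu$, $j\in T$, are nonpositive and sum to zero, so they all vanish.

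A linear function that is nonpositive on $N_j$ and zero at a relative interior point vanishes on $N_j$. Hence $-u\in R_j$ for all $j\in T$. So $T$ is balanced, and irreducibility gives $T=I$. In particular, $Z=\emptyset$ when $S\neq I$.

When $S=I$, every element of $Z$ has the form

$$(b_1,\lambda_2b_2,\dots,\lambda_mb_m),\qquad b\in E,\quad \sum_jb_j=0,\quad \lambda_j\in R.$$

The map $b\mapsto\sum_jb_j$ is onto $R^n$, because a vector orthogonal to all the $N_j$ lies in $R_I=\{0\}$. Thus $Z$ is contained in a smooth image of a Euclidean space of dimension

$$\dim E-n+m-1. \tag{3}$$

Under either (i) or (ii) it follows that $A\setminus Z\ne\emptyset$, and hence $\Omega_S\neq\emptyset$.

**Step B: contracting spheres.** Let $u:\mathbb S^i\to\Omega_S$ be continuous, with $i<n-m$ if $S=I$. The set $G$ is open, and its sections in either variable are convex. A partition of unity therefore gives a smooth map $a:\mathbb S^i\to A$ with $(a(s),u(s))\in G$. By coning to a point of $A$, extend $a$ to a Lipschitz map from the closed ball $D^{i+1}$ into $A$.

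The set $Z-a(D^{i+1})$ has measure zero in $E$. Indeed, it is empty if $S\ne I$. If $S=I$, then by (3) it lies in a locally Lipschitz image of a set of dimension $\dim E-n+m+i<\dim E$. After adding a small constant vector to $a$, we may thus assume that

$$a(D^{i+1})\subseteq A\setminus Z,\qquad (a(s),u(s))\in G\quad(s\in\mathbb S^i).$$

A second partition of unity gives a continuous $v:D^{i+1}\to R^n$ with $(a(s),v(s))\in G$. Then $v$ takes values in $\Omega_S$. For $s\in\mathbb S^i$, the segment from $u(s)$ to $v(s)$ also lies in $\Omega_S$. Hence $u$ is null-homotopic in $\Omega_S$. ∎

We need two known facts about topological manifolds of dimension $d\ge1$.

**(P1)** A closed $(d-1)$-connected $d$-manifold is homeomorphic to $\mathbb S^d$. This is the topological Poincaré theorem, which is classical for $d\le2$; see [14–16] for $d\ge3$.

**(P2)** A compact weakly contractible $d$-manifold whose boundary is homeomorphic to $\mathbb S^{d-1}$ is a closed ball. To see this, attach a ball along the boundary and apply (P1). Then use Brown's collar and generalized Schoenflies theorems [17].

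Building a homeomorphism face by face from such facts is a standard device for manifolds with corners; compare [9, 18].

**Theorem 4.1.** *Let Assumptions 2.1 and 3.1 hold and let the system be irreducible. Then $m\le n+1$, and there is a homeomorphism $X\to\Sigma^n_m$ that maps each $F_j$ onto the facet $\{w_j=0\}$.*

*Proof.* The charts of Section 2 show that a nonempty $F_S$ is a compact topological manifold of dimension $n-|S|$, with

$$\partial F_S=\bigcup_{j\in I\setminus S}F_{S\cup\{j\}}. \tag{4}$$

By Lemmas 3.1(i) and 4.1(i), $F_S$ is nonempty and weakly contractible for $S\ne I$; for $S=\emptyset$ this holds by convexity. Taking $|S|=m-1$ gives $m\le n+1$.

Next we identify $F_I$.

- If $m=n+1$, then $F_I=\emptyset$ by independence, and each $F_S$ with $|S|=n$ is a single point.
- If $m=n$, then $F_I$ is the boundary of a compact weakly contractible $1$-manifold, so it consists of two points.
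- If $m<n$, then $F_I$ is a closed $(n-m)$-manifold. It is a sphere by Lemmas 3.1(i), 4.1(ii) and (P1).

Let $\Sigma_S=\{w\in\Sigma^n_m: w_j=0,\ j\in S\}$. In all three cases $F_I$ is homeomorphic to $\Sigma_I$. For $S\ne I$, deleting one coordinate $w_l$ with $l\in I\setminus S$ identifies $\Sigma_S$ with a convex body of dimension $n-|S|$. So $\Sigma_S$ is a ball, and its boundary is given by the analogue of (4).

We construct homeomorphisms $h_S:F_S\to\Sigma_S$ by descending induction on $|S|$, so that $h_S$ extends $h_{S'}$ whenever $S'\supset S$. Choose any $h_I$. If $m=n+1$, the maps on the one-point faces are forced.

For any other $S$, the maps $h_{S\cup\{j\}}$ agree on the intersections of their domains, and so do their inverses. By (4), they form a homeomorphism $\partial F_S\to\partial\Sigma_S$. Then $F_S$ is a ball by (P2), and the boundary homeomorphism extends radially. The map $h_\emptyset$ is the one required. ∎

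Combining this with Section 3 gives the classification.

**Theorem 4.2.** *Under Assumptions 2.1 and 3.1, $X$ is linearly isomorphic to a product $X_1\times\dots\times X_r$ in which each $X_i$ is homeomorphic, facets to facets, to a lune $\Sigma^{n_i}_{m_i}$, where*

$$\sum_in_i=n,\qquad\sum_im_i=m,\qquad n_i\ge1,\qquad 1\le m_i\le n_i+1. \tag{5}$$

*Conversely, every list of integers satisfying (5) is realized by affine and convex quadratic constraints satisfying Assumptions 2.1 and 3.1.*

*Proof.* The first statement follows from Theorems 3.1 and 4.1.

For the converse it suffices to realize one lune, since systems in separate variables can be combined as in the proof of Theorem 3.1. For $1\le m\le n+1$ take

$$f_j=-x_j\quad(j<m),\qquad f_m=\sum_{j<m}x_j+\sum_{j=m}^nx_j^2-1. \tag{6}$$

The map $x\mapsto(\sqrt{-f_1},\dots,\sqrt{-f_m},x_m,\dots,x_n)$ is a facet-preserving homeomorphism from $X$ onto $\Sigma^n_m$.

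A linear dependence among the gradients must involve all $m$ of them, and it requires $x_j=0$ for all $j\ge m$. At such a point $\sum_{j\in I}f_j=-1$, so some constraint is negative. Hence the gradients of the constraints with $f_j(x)\ge0$ are independent at every $x$, which implies (GLI). ∎

**Remark 4.1.** The last step shows that the classification is unchanged under the stronger requirement that the gradients of all vanishing and all violated constraints be independent.

**Corollary 4.1.** *Let Assumption 3.1 hold.*

*(i) Under (GLI), $m\le2n$, and equality forces $X$ to be a parallelotope.*

*(ii) Under (GLI), $m\le n+1$ if some constraint is strictly convex. The same holds if, at some point, every $n$ of the vectors $g_1,\dots,g_m$ are independent.*

*(iii) For affine constraints, (GLI) holds if and only if no constraint is redundant and $X$ is affinely isomorphic to an $n$-dimensional product of simplices.*

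*Proof.* (i) By (5), $m\le n+r\le2n$. If $m=2n$, then $r=n$ and each $X_i$ is an interval.

(ii) Suppose that $m\ge n+2$. Then at least two blocks have $m_i=n_i+1$. Since $r\ge2$, every constraint is constant along some line. Moreover, the $n_i+1\le n$ gradients of such a block are dependent at every point.

(iii) Suppose that (GLI) holds. A nonempty bounded polyhedron in $R^{n_i}$ needs at least $n_i+1$ inequalities. So $m_i=n_i+1$, and each $X_i$ is a simplex given by its facet inequalities.

Conversely, the irredundant constraints of such a product are its facet inequalities, so they separate. In a simplex block, any $n_i$ gradients are independent. A positive combination of its $n_i+1$ constraints is a negative constant, so they are never all nonnegative. This gives (GLI). ∎

**Remark 4.2.** Let $m\ge n+2$, and add linear terms $c_j^Tx$ to the convex constraints. For almost every $(c_1,\dots,c_m)$, the gradients at the origin are in general position. By (ii), (GLI) then fails whenever the perturbed feasible set is nonempty and bounded. This contrasts with the genericity of LICQ.

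## 5. Examples

**Example 1** (*the test problems*). Theorem 2.1(i) applies to seven of the thirteen small problems in Tables 1–2 of [1]; see [19] for their data. In each, the following subfamily of constraints defines a bounded set strictly larger than $X$, so (GLI) fails.

| Problem | Subfamily |
|---|---|
| 31, 34, 66 | the bounds on the variables |
| 33 | all constraints except $x_1^2+x_2^2+x_3^2\ge4$ |
| 43 | the first constraint, which defines a ball |
| 44 | $x\ge0$, $x_1+2x_2\le8$, $x_3+2x_4\le8$ |
| 76 | $x\ge0$, $x_1+2x_2+x_3+x_4\le5$ |

**Example 2** (*convexity is needed*). Let $X$ be any simple polytope with facet inequalities $f_j\le0$. By compactness, for small $\epsilon>0$ the gradients indexed by $I(x)$ are independent throughout $U=\{\varphi<\epsilon\}$. Put

$$\psi(s)=\frac{\max\{s,0\}^3}{\epsilon-s},\qquad \Gamma=\nabla\Big(\tfrac12\|x\|^2+\sum_{j\in I}\psi(f_j)\Big).$$

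The function in parentheses is $C^2$ and strongly convex on $U$, and it tends to infinity at $\partial U$. So $\Gamma$ is a $C^1$ diffeomorphism from $U$ onto $R^n$, equal to the identity on $X$. The functions $\big(f_j/(\epsilon-f_j)\big)\circ\Gamma^{-1}$ define the same set $X$ and satisfy Assumptions 2.1 and 2.2.

**Example 3** (*boundedness is needed*). In $R^3$, for any $m$, take the convex constraints

$$f_j=2t_jx_1-x_2+(1-t_j^2)e^{x_3},\qquad t_j=2^{-j}.$$

Any three gradients are independent, by Vandermonde's determinant. For fixed $x$, the value $f_j(x)$ is a strictly concave quadratic in $t_j$, so $|I^0(x)|\le2$ and $|M(x)|\le2$. Equality in both would give two disjoint pairs of the $t_j$ with the same sum, which is impossible. Thus (GLI) holds. No constraint is redundant, since $f_i=-(t_i-t_j)^2$ at the point $(t_j,1+t_j^2,0)$.

**Example 4** (*the algorithm without (GLI)*). Convergence to infeasible nonstationary points is known for other line search methods; see Wächter and Biegler [11]. We show that it also occurs for Algorithm 2.1 of [1]. The relevant parameters satisfy

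$$\gamma,\eta,\varepsilon\in(0,1),\qquad 0<\theta<\sigma<1,\qquad \alpha\in(0,\tfrac12),\qquad\rho>1 .$$

At an infeasible point $x$, let $\bar f_j=f_j-\varphi$ for violated constraints and $\bar f_j=f_j$ for the others. With $B_k$ the identity, the algorithm first computes the solution $d_0$ of

$$\min\ g_0^Td+\tfrac12\|d\|^2\quad\text{s.t.}\quad\bar f_j+g_j^Td\le0,\quad j\in I. \tag{7}$$

If the constraints are affine and $d_0=0$, both of its linear systems reduce to

$$d+\sum_{j\in I}h_jg_j=0,\qquad g_j^Td-\bar f_j^{\,2}h_j=-\varphi^\sigma,\quad j\in I. \tag{8}$$

The iteration then continues as follows.

(a) Step 3 may accept $x+td$ with $t\in[\varepsilon,1]$, but only if $f_j(x+td)\le\varphi-\alpha t\varphi^\sigma$ for every violated $j$.

(b) Otherwise $q=\beta d$, where $\beta$ is the largest number in $[0,1]$ with $\beta g_0^Td\le\varphi^\theta$. The next point is $x+tq$ for the first $t\in\{1,\eta,\eta^2,\dots\}$ such that satisfied constraints remain satisfied and

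$$\begin{aligned}f_0(x+tq)&\le f_0(x)+\gamma tg_0^Tq+\rho(1-\gamma)t\varphi^\theta,\\ f_j(x+tq)&\le\varphi-\gamma t\beta\varphi^\sigma\quad\text{for every violated } j.\end{aligned} \tag{9}$$

**Theorem 5.1.** *For every admissible choice of parameters there is a strictly convex quadratic program in $R^3$, whose five constraints are the facet inequalities of a simple polytope, with the following property. From uncountably many starting points, Algorithm 2.1 of [1] with the exact Hessian is well defined, the gradients indexed by $I(x^k)$ are independent for every $k$, and $x^k$ converges to an infeasible point.*

*Proof.* Choose $\omega\ge2$ so large that $\kappa=\omega/(\omega-1+\gamma)$ satisfies $\eta\kappa<1$. Let $e_1=(1,0,0)^T$ and $f_0=\frac12\|x-e_1\|^2$, so that the exact Hessian is the identity. Take

$$\begin{gathered}f_1=\tfrac12+x_1+x_3,\qquad f_2=\tfrac12+x_1-x_3,\qquad f_3=\tfrac12+\tfrac12(x_1-x_2),\\ f_4=\tfrac12+(1-\omega)x_1+\omega x_2,\qquad f_5=-x_1-\omega-1 .\end{gathered}$$

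Since $2\omega f_3+f_4+f_5=-\frac12$, the last three constraints define a triangle in the $(x_1,x_2)$-plane. On it, $x_1\le-\omega-\frac12$. The first two constraints say that $|x_3|\le-x_1-\frac12$. So $X$ is a simple polytope, combinatorially a triangular prism.

**Step A: one iteration.** Let $x=se_1$ with $s>0$ sufficiently small. Constraints 1–4 are violated, $\varphi=\frac12+s$, and $I(x)=\{1,2\}$. Also

$$\bar f_1=\bar f_2=0,\qquad\bar f_3=-s/2,\qquad\bar f_4=-\omega s,\qquad \bar f_5<0 .$$

The first two constraints of (7) give $e_1^Td\le0$. As $g_0=(s-1)e_1$, it follows that $d_0=0$.

System (8) is nonsingular, because $g_1,g_2$ are independent and the other $\bar f_j$ are nonzero. Put $v=v(s)=(\frac12+s)^\sigma$. The solution of (8) has

$$d=-ve_1,\qquad h_3=\frac{2v}{s^2},\qquad h_4=\frac{v}{\omega s^2}.$$

Indeed, these values satisfy the scalar equations for $j\le4$ and the second coordinate of the vector equation. The equation for $j=5$ determines $h_5$, and the remaining two coordinates determine $h_1=h_2$.

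Write $\ell=tv$. For $j=4$, the test in (a) reads $(\omega-1+\alpha)\ell\le\omega s$. It fails for small $s$, since there $\ell\ge\varepsilon/2$. So (b) applies. We have $g_0^Td=(1-s)\varphi^\sigma\le\varphi^\theta$, and hence $\beta=1$.

For $j=4$, condition (9) reads $\ell\le\kappa s$. Thus every trial with $\ell>\kappa s$ fails.

On the other hand, every trial with $\ell\le s$ succeeds. At $(s-\ell)e_1$ we have $f_j\le\varphi-\ell$ for $j=1,\dots,4$, and $f_5<0$. The objective increases by $(1-s)\ell+\ell^2/2$. Since $t\varphi^\theta\ge\ell$, its test holds whenever $\ell\le2(\rho-1)(1-\gamma)$, which is true for small $s$.

**Step B: infinite orbits.** Fix $\nu\in(1,1/(\eta\kappa))$, let $v_0=2^{-\sigma}$, and define

$$J_i=[\eta^iv_0,\ \nu\eta^iv_0],\qquad T_i(s)=s-\eta^iv(s).$$

Let $i$ be large and $s\in J_i$. Every $t\ge\eta^{i-1}$ gives $\ell\ge\eta^{i-1}v_0>\kappa s$ and is rejected. If also $T_i(s)>0$, then $t=\eta^i$ is accepted and the next iterate is $T_i(s)e_1$.

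The function $T_i$ is negative at the left endpoint of $J_i$. For large $i$, it is at least $\frac12(\nu-1)\eta^iv_0$ at the right endpoint. Choose $N\ge1$ with $\nu\eta^N\le\frac12(\nu-1)$. By the intermediate value theorem,

$$T_i(J_i)\supseteq J_{i'}\qquad\text{for all large } i \text{ and all } i'\ge i+N. \tag{10}$$

Take any sequence $i_0<i_1<\cdots$ with $i_0$ large and all gaps at least $N$. By (10), the nested compact sets

$$\{s\in J_{i_0}:\ T_{i_{k-1}}\circ\dots\circ T_{i_0}(s)\in J_{i_k}\ \text{for } 1\le k\le K\},\qquad K=1,2,\dots,$$

are nonempty. Let $s_0$ be a common point. Starting from $s_0e_1$, the algorithm generates $x^k=s_ke_1$ with $s_k\in J_{i_k}$ and steplengths $\eta^{i_k}$. Hence $x^k\to0$, where $\varphi(0)=\frac12$.

Different sequences $(i_k)$ give different steplengths and therefore different starting points. There are uncountably many such sequences. ∎

**Remark 5.1.** The polytope above is a product of simplices combinatorially but not affinely, and (GLI) fails at the limit point. So Theorem 5.1 contradicts no theorem of [1]. The starting points constructed lie on a line, and we do not claim failure from an open set.

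## 6. Concluding remarks

For convex constraints with a nonempty bounded feasible set, global linear independence forces the constraints to separate into blocks, and the face structures it allows are exactly the products of lunes. When $m\ge n+2$, it fails after almost every linear perturbation of the constraints. These results leave untouched the runs of the algorithm that stay away from the points of dependence, such as feasible runs under LICQ. They delimit the guarantee for arbitrary starting points, and Theorem 5.1 shows that this guarantee can fail without the assumption.

Two questions remain open. One is whether the algorithm of [1] converges from almost every starting point on convex problems with LICQ on $X$. The other is whether, for smooth constraints, the homeomorphisms of Theorem 4.1 can be taken to be diffeomorphisms of manifolds with corners.
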